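# On the convergence rates of regularized ranking algorithms tuned on a subsample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriukova, Pereverzyev and Tkachenko proposed to choose the regularization parameter of a ranking algorithm on a small part of the training set. We determine which convergence rates can be reached in this way, for every size of a subsample fixed in advance. The setting is least squares ranking with bounded kernels and ranks, under general source conditions covered by a fixed power. In the worst case over kernels and distributions, at fixed confidence and up to constant factors, the best simultaneously attainable rates form an explicit one-parameter family. The lower bound holds for every method that is affine in the ranks outside the subsample, and a new parameter choice attains it. For Lavrentiev regularization with $m$ examples and $n$ used for tuning, the smallest worst-case loss factor in the kernel norm has order $m^{1/12}$ for $n\le m^{1/2}$, order $(m^{7/8}/n)^{2/9}$ for $m^{1/2}\le n\le m^{7/8}$, and order one for larger $n$.

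*Keywords:* Ranking, lower bound, source condition, parameter choice, pilot sample

## 1. Introduction

A ranking algorithm learns from rated examples a function whose values put new inputs in the right order. With the magnitude-preserving least squares loss [1], this task becomes an ill-posed linear equation in a Reproducing Kernel Hilbert Space (RKHS). Improving on [2], Kriukova, Pereverzyev and Tkachenko [3] analyzed general spectral regularization of this equation. For $m$ examples and a target of Hölder smoothness $r$ they obtained the rate $m^{-r/(2r+2)}$, provided that the regularization parameter is matched to $r$.

The smoothness is unknown, and tuning on the whole training set is expensive. Section 4.4 of [3] therefore suggests a shortcut. Since the smoothness does not change with the sample size, one may tune on a few small subsets, fit a power law, and extrapolate it to $m$. A similar extrapolation was later developed for smoothing splines [4]. We ask how far this idea can be taken if the power law is replaced by an arbitrary use of a *pilot sample* of $n$ examples.

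For regression with $n=m$, adaptation is achieved by Lepskii's balancing principle [5, 6, 7]. The closest result we know for $n<m$ is due to Szabó and van Zanten [8]. They study a distributed white noise model in which each machine decides from its own data how many bits to send. They show that adaptation with minimal communication is possible when the local sample size exceeds a certain power of the total one, because testing is easier than estimation. Below that power they prove that some polynomial loss occurs, without determining its size.

The same mechanism explains the pilot size at which our loss disappears, and we do not claim it as new. Our contribution is the description of what is attainable for *every* $n$. Each method has, in effect, one default value of the regularization parameter. Using the default costs nothing extra, while moving to a smaller value adds an explicit term to the error. We prove this as a lower bound for all methods that are affine in the remaining $m-n$ ranks, and we attain it without knowing the operator of the equation. The bounds agree up to constants in the worst case over bounded kernels and distributions, also under a known trace condition. They cover general source conditions up to a fixed power, and both the RKHS norm and the excess ranking risk. Pilots selected by looking at the data are not considered.

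Section 2 fixes the setting. Section 3 constructs the parameter choice, and Section 4 proves the lower bound and computes the smallest loss. Section 5 treats the algorithms used in [3] and shows that a pilot that is too small fails even for a distribution that does not depend on $m$.

## 2. Problem Setting and Previous Work

Let $X$ be a compact metric space, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-1,1]$ with marginal $\rho_X$. The risk
$$\mathcal E(f)=\mathbb E\big(y-y'-f(x)+f(x')\big)^2$$
is minimized by $f_\rho(x)=\mathbb E[y|x]$ and by its shifts by constants. The algorithms of [3] see only differences of ranks. We have therefore centered the rank scale, and smoothness assumptions refer to the target on this scale.

Let $K$ be a Mercer kernel, scaled so that $K(x,x)\le1/4$. We write $\|\cdot\|$ for the norm of its RKHS $\mathcal H_K$, and $K_x=K(x,\cdot)$. Put $\bar K=\frac1m\sum_iK_{x_i}$ and
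$$L=\tfrac12\,\mathbb E\,(K_x-K_{x'})\otimes(K_x-K_{x'}),\qquad L_{\mathbf x}=\frac1m\sum_{i=1}^m(K_{x_i}-\bar K)\otimes(K_{x_i}-\bar K).$$
Thus $L$ is the covariance operator of $K_x$, and its eigenvalues $\sigma_i$ have sum at most $1/4$. The algorithms of [3] are
$$f_{\mathbf z}^\lambda=g_\lambda(L_{\mathbf x})\,\frac1m\sum_{i=1}^my_i(K_{x_i}-\bar K).\tag{1}$$

Fix $a\in[0,1/2]$ and measure errors by $\|f\|_a=\|L^af\|$. The case $a=0$ is the RKHS norm, while $\mathcal E(f)-\mathcal E(f_\rho)=2\|f-f_\rho\|_{1/2}^2$ for $f,f_\rho\in\mathcal H_K$. Fix also $p>0$. We assume that $\{g_\lambda\}$ is a regularization of qualification at least $p+a$, in the form
$$|g_\lambda(t)|\le\frac G{t+\lambda},\qquad|1-tg_\lambda(t)|\le G\Big(\frac\lambda{t+\lambda}\Big)^{p+a},\qquad t\in[0,1],\ \lambda\in(0,1].\tag{2}$$

Let $\Phi_p$ be the set of continuous non-decreasing functions $\phi$ on $[0,1]$ such that $\phi(0)=0$, $\phi(1)=1$ and $\phi(t)/t^p$ is non-increasing. In particular,
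$$\phi(t)\ge t^p,\qquad\phi(ut)\ge u^p\phi(t)\quad(0\le u\le1).\tag{3}$$
The source condition is $f_\rho\in W_{\phi,R}=\{\phi(L)w:\|w\|\le R\}$ for an unknown $\phi\in\Phi_p$.

For $s\in(0,1]$ and $Q\ge1$ we consider the trace condition
$$\operatorname{tr}L^s\le Q\tag{4}$$
and its consequence
$$\mathcal N(\lambda):=\operatorname{tr}L(L+\lambda)^{-1}\le Q\lambda^{-s},\qquad\lambda>0.\tag{5}$$
Both hold automatically for $s=1$, which is the setting of [3]. Define
$$\varepsilon(\lambda)=m^{-1/2}\lambda^{-1/2-s/2},\qquad\nu(\lambda)=n^{-1/2}\lambda^{-1/2-s/4}.\tag{6}$$

Let $\lambda_\phi$ solve $\phi(\lambda)=\varepsilon(\lambda)$, and put $e(\phi)=\lambda_\phi^a\phi(\lambda_\phi)$. This is the rate available when $\phi$ is known. For $s=1$, $a=0$ it is the rate of [3, Corollary 6], and for its optimality in regression see [9, 10]. By (3),
$$\lambda_-:=m^{-1/(1+s)}\le\lambda_\phi\le\lambda_+:=m^{-1/(2p+1+s)}.$$

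For $1\le n\le m$, an *$n$-pilot method* is an estimator of the form
$$\hat f=h_0+\sum_{i>n}y_ih_i,\tag{7}$$
where $h_0,h_{n+1},\dots,h_m\in\mathcal H_K$ are arbitrary measurable functions of $(x_1,\dots,x_m,y_1,\dots,y_n)$. This includes (1) whenever $\lambda$, or even the whole filter, is chosen from the pilot. It also includes linear combinations of such estimators with weights learned on the pilot.

Our results are expressed through the quantities
$$E_\Lambda(\phi)=\min\Big\{\Lambda^a\big[\phi(\Lambda)+\varepsilon(\Lambda)\big],\ \inf_{0<\lambda\le\Lambda}\lambda^a\big[\phi(\lambda)+\varepsilon(\lambda)+\nu(\lambda)\big]\Big\},\tag{8}$$
where $\Lambda\in(0,1]$ is the default parameter. The functions $\lambda^a\varepsilon(\lambda)$ and $\lambda^a\nu(\lambda)$ are decreasing. In particular, $E_\Lambda(\phi)\ge\max\{e(\phi),\Lambda^a\varepsilon(\Lambda)\}$.

Positive constants $c,C$ may change from line to line. They depend only on $p,a,s,Q,R,G$, the confidence parameter $\delta\in(0,1)$, and the number $\tau$ introduced in Section 4.

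## 3. A parameter choice based on the pilot sample

Throughout this section we assume (2), (5) and $\|f_\rho\|\le R$, and we put $c_0=\delta/(12\sqrt Q)$. We begin with an error bound that holds for a range of parameters at once. Its proof uses standard perturbation arguments, compare [7].

**Lemma 1.** *Let $\mu\in(0,1]$ and $\varepsilon(\mu)\le c_0$. With confidence $1-\delta/2$, for all $\lambda\in[\mu,1]$,*
$$\|f_{\mathbf z}^\lambda-f_\rho\|_a\le C\big(\|\psi(L)f_\rho\|+\mu^a\varepsilon(\mu)\big),\qquad\psi(t)=(t+\mu)^a\Big(\frac\lambda{t+\lambda}\Big)^{p+a}.$$

*Proof.* Let $k_i=K_{x_i}-\mathbb EK_x$, so that $\|k_i\|\le1$, and let $\bar k$ be their average. Then $L_{\mathbf x}=\frac1m\sum_ik_i\otimes k_i-\bar k\otimes\bar k$ and
$$f_{\mathbf z}^\lambda-f_\rho=g_\lambda(L_{\mathbf x})\zeta-\big(I-g_\lambda(L_{\mathbf x})L_{\mathbf x}\big)f_\rho,\qquad\zeta=\frac1m\sum_i\big(y_i-f_\rho(x_i)\big)(k_i-\bar k).$$

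Put $U=\mu^{-1/2}(L+\mu)^{-1/2}$. We have $\mathbb E\|Uk_1\|^2=\mathcal N(\mu)/\mu\le Qm\,\varepsilon(\mu)^2$. Hence each of
$$\Big\|U\Big(\frac1m\sum_ik_i\otimes k_i-L\Big)\Big\|_{HS},\qquad\|U\bar k\|,\qquad\|U\zeta\|$$
has second moment at most $Q\varepsilon(\mu)^2$, where $HS$ denotes the Hilbert–Schmidt norm. By Markov's inequality, with confidence $1-\delta/2$,
$$\Delta:=\|U(L_{\mathbf x}-L)\|_{HS}+\|U\zeta\|\le6\sqrt Q\,\varepsilon(\mu)/\delta\le1/2.$$

On this event $L+\mu\le2(L_{\mathbf x}+\mu)$. Operator monotonicity of $t^{2a}$ and $-1/t$ gives $\|f\|_a\le\sqrt2\|(L_{\mathbf x}+\mu)^af\|$ and $\|(L_{\mathbf x}+\mu)^{-1/2}\zeta\|\le\sqrt{2\mu}\,\Delta$. By (2), $(t+\mu)^a|g_\lambda(t)|\le G\mu^{a-1/2}(t+\mu)^{-1/2}$. Therefore
$$\|f_{\mathbf z}^\lambda-f_\rho\|_a\le C\big(\mu^a\Delta+\|\psi(L_{\mathbf x})f_\rho\|\big).$$

Finally, $|\psi'(t)|\le(p+1)\mu^{a-1/2}(t+\mu)^{-1/2}$, and integration yields
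$$|\psi(t')-\psi(t)|\le2(p+1)\mu^{a-1/2}\frac{|t'-t|}{\sqrt{t+\mu}}.$$
Apply this to the matrix entries between an eigenbasis of $L$, with eigenvalues $t$, and an eigenbasis of $L_{\mathbf x}$, with eigenvalues $t'$. Summing the squares gives $\|\psi(L_{\mathbf x})-\psi(L)\|_{HS}\le2(p+1)\mu^a\Delta$. □

The pilot may be too small to estimate $f_\rho$ to the required accuracy. We use it only to estimate how the bias changes when $\lambda$ is halved. For this purpose we introduce the residual functions
$$r_\lambda(t)=\int_0^1(1-t)^{\lfloor u/\lambda\rfloor}\,pu^{p-1}du,\qquad0\le t\le1/4.$$
Clearly $0\le r_{\lambda/2}\le r_\lambda\le1$.

**Lemma 2.** *For $\lambda\in(0,1]$ and $t\in[0,1/4]$,*
$$c\Big(\frac\lambda{t+\lambda}\Big)^p\le r_\lambda(t)\le C\Big(\frac\lambda{t+\lambda}\Big)^p.$$
*If in addition $t\ge\lambda/2$, then $r_\lambda(t)-r_{\lambda/2}(t)\ge c(\lambda/t)^p$.*

*Proof.* The first claim follows by integrating $e^{-2tu/\lambda}\le(1-t)^{\lfloor u/\lambda\rfloor}\le2e^{-tu/\lambda}$.

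For the second, restrict the integral to $\lambda/(4t)\le u\le\lambda/(2t)$, an interval of weight $(2^{-p}-4^{-p})(\lambda/t)^p$. There $k=\lfloor u/\lambda\rfloor$ satisfies $1/8\le kt\le1/2$, so that $z=(1-t)^k\in[1/2,e^{-1/8}]$. Since $\lfloor2u/\lambda\rfloor\ge2k$, the two powers of $1-t$ differ by at least $z-z^2\ge c$. □

From two observations form
$$\xi=(K_x-K_{x'})/\sqrt2,\qquad\eta=(y-y')/\sqrt2.$$
Then $\|\xi\|^2\le1/2$ and $\mathbb E\,\xi\otimes\xi=L$. Given $x,x'$, the variable $\eta$ has mean $\langle\xi,f_\rho\rangle$ and variance at most one. We run a one-pass gradient iteration, as in online learning [11], with a fresh batch $B_k$ of $b$ disjoint pairs at each step:
$$w_0=0,\qquad w_{k+1}=w_k+\frac1b\sum_{i\in B_k}\big(\eta_i-\langle\xi_i,w_k\rangle\big)\xi_i.$$
Its mean is an exact function of the unknown operator $L$, so we never have to estimate $L$ from the pilot. Put
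$$v=\int_0^1\big(w_{\lfloor2u/\lambda\rfloor}-w_{\lfloor u/\lambda\rfloor}\big)\,pu^{p-1}du,\qquad T(\lambda,b)=\langle v,v'\rangle,$$
where $v'$ is an independent copy of $v$. This statistic uses at most $8b/\lambda$ observations.

**Lemma 3.** *Let $\beta=\|(r_\lambda-r_{\lambda/2})(L)f_\rho\|$, $\Sigma=2+R^2$ and $N(\lambda)=\sum_i\min\{1,2\sigma_i/\lambda\}^2$. Then*
$$\mathbb E\,T(\lambda,b)=\beta^2,\qquad\operatorname{Var}T(\lambda,b)\le\frac{8\Sigma\beta^2}b+\frac{16\Sigma^2N(\lambda)}{b^2}.$$

*Proof.* Since $\mathbb E[w_{k+1}|w_k]=w_k+L(f_\rho-w_k)$, we have $\mathbb Ew_k=f_\rho-(I-L)^kf_\rho$. Thus $\mathbb Ev=(r_\lambda-r_{\lambda/2})(L)f_\rho$, which gives the mean of $T$.

We show by induction that the covariance operator $C_k$ of $w_k$ satisfies
$$C_k\le\frac\Sigma b\big(I-(I-L)^k\big).$$
This is clear for $k=0$. If it holds for $k$, then for a fresh pair
$$\mathbb E\big[(\eta-\langle\xi,w_k\rangle)^2\,\big|\,x,x'\big]\le1+R^2/2+\|C_k\|/2\le\Sigma.$$
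The law of total covariance gives $C_{k+1}\le(I-L)C_k(I-L)+\Sigma L/b$. The induction closes because $(1-t)^2(1-(1-t)^k)+t\le1-(1-t)^{k+1}$.

Now $1-(1-t)^k\le\min\{1,2t/\lambda\}$ for $k\le2/\lambda$. By Minkowski's inequality the covariance of $v$ satisfies $C_v\le(4\Sigma/b)\min\{1,2L/\lambda\}$. It remains to use $\operatorname{Var}T=2\langle C_v\mathbb Ev,\mathbb Ev\rangle+\operatorname{tr}C_v^2$. □

We now apply Lepskii's idea [5] to these statistics. Let $m\ge c_0^{-2}$ and $\Lambda\in(0,1]$. If $\varepsilon(\Lambda)>c_0$, first increase $\Lambda$ until $\varepsilon(\Lambda)=c_0$. For $j\ge0$ put
$$\lambda_j=2^{-j}\Lambda,\qquad\theta_j=\varepsilon(\lambda_j)+A\ell_j\nu(\lambda_j).$$
Here $A\ge4$ is a constant fixed in the proof below. We take $\ell_j=1$ if (4) is assumed, and $\ell_j=\sqrt{j+1}$ if only (5) is assumed.

Let $J$ be the first index with $\theta_J>c_0/2$. For $j<J$ we have $A\nu(\lambda_j)\le1$, hence $n\lambda_j\ge16$. So $T_j=T(\lambda_j,b_j)$ with $b_j=\lfloor n\lambda_j/8\rfloor$ can be computed from the pilot, which is reused for each $j$. The parameter choice is
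$$\hat\lambda=\lambda_{\hat\jmath},\qquad\hat\jmath=\min\{0\le j\le J:\ T_i\le3\theta_i^2\text{ for all }j\le i<J\}.\tag{9}$$

**Theorem 4.** *Assume (2) and (4), and let $m\ge c_0^{-2}$, $1\le n\le m$, $\Lambda\in(0,1]$. For every $\phi\in\Phi_p$ and every $\rho$ with $f_\rho\in W_{\phi,R}$, with confidence $1-\delta$,*
$$\|f_{\mathbf z}^{\hat\lambda}-f_\rho\|_a\le CE_\Lambda(\phi).$$
*Under (5) in place of (4), the same holds with $\nu(\lambda)$ in (8) multiplied by $(1+\log_2(\Lambda/\lambda))^{1/2}$.*

*Proof.* If $\Lambda$ was increased to $\Lambda'$, then
$$E_{\Lambda'}(\phi)\le\Lambda'^a(1+c_0)\le C\Lambda'^a\varepsilon(\Lambda')\le C\Lambda^a\varepsilon(\Lambda)\le CE_\Lambda(\phi).$$
So we may assume $\varepsilon(\Lambda)\le c_0$. Put
$$D_j=\|r_{\lambda_j}(L)f_\rho\|,\qquad\beta_j=\|(r_{\lambda_j}-r_{\lambda_{j+1}})(L)f_\rho\|.$$
The sequence $D_j$ is non-increasing, and $\beta_j\le D_j\le R$. By Lemma 2 and (3), $D_j\le C\phi(\lambda_j)$. By (6),
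$$\theta_j\le\theta_{j+1}\le C\theta_j,\qquad\lambda_{j+1}^a\theta_{j+1}\ge2^{s/4}\lambda_j^a\theta_j.\tag{10}$$

*Accuracy of the statistics.* For $j<J$ we have $1/b_j\le16\lambda_j^{s/2}\nu(\lambda_j)^2$. Lemma 3 and Chebyshev's inequality give
$$\mathbb P\big(|T_j-\beta_j^2|>\beta_j^2/2+\theta_j^2\big)\le\frac{4\Sigma}{b_j\theta_j^2}+\frac{16\Sigma^2N(\lambda_j)}{b_j^2\theta_j^4}\le\frac{64\Sigma}{A^2}\lambda_j^{s/2}+\frac{2^{12}\Sigma^2}{A^4}\,\frac{\lambda_j^sN(\lambda_j)}{\ell_j^4}.$$
Splitting the sum at $\lambda_j=2\sigma_i$ into two geometric series shows that $\sum_j\lambda_j^s\min\{1,2\sigma_i/\lambda_j\}^2\le C\sigma_i^s$. Under (4) it follows that $\sum_j\lambda_j^sN(\lambda_j)\le CQ$. Under (5) we use instead $N(\lambda)\le4\mathcal N(\lambda)$ and $\sum_j\ell_j^{-4}<\infty$. In both cases we can fix $A=A(s,Q,R,\delta)$ so that, with confidence $1-\delta/2$,
$$|T_j-\beta_j^2|\le\beta_j^2/2+\theta_j^2\quad\text{for all }j<J.\tag{11}$$

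*The selected index.* Let $j_*$ be the first index with $D_j\le\theta_j$ or $j=J$, and put $\mu=\lambda_{j_*}$. These quantities are deterministic, and $D_{j_*}\le C\theta_{j_*}$ because $\theta_J>c_0/2$. Also $\varepsilon(\mu)\le c_0$, since either $\mu=\Lambda$ or $\varepsilon(\mu)\le2\theta_{j_*-1}$. From now on we assume (11) and the conclusion of Lemma 1 for this $\mu$.

For $j_*\le i<J$ we have $\beta_i\le D_{j_*}\le\theta_i$, so $T_i\le3\theta_i^2$. Hence $\hat\jmath\le j_*$. For $\hat\jmath\le i<J$, (9) and (11) give $\beta_i^2\le8\theta_i^2$.

*The bias.* Let $\psi$ be as in Lemma 1 with $\lambda=\hat\lambda$. On $[0,1/4]$,
$$\psi\le C\Big(\mu^ar_\mu+\sum_{\hat\jmath\le i<j_*}\lambda_i^a(r_{\lambda_i}-r_{\lambda_{i+1}})\Big).\tag{12}$$
This follows from Lemma 2 in three ranges.

- For $t\le\mu$ we have $\psi(t)\le(2\mu)^a$, and the first term suffices.
- For $\lambda_{i+1}<t\le\lambda_i$ with $\hat\jmath\le i<j_*$ we have $\psi(t)\le(2\lambda_i)^a$, and the $i$-th summand suffices.
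- For $t>\hat\lambda$ we have $\psi(t)\le\hat\lambda^a(\hat\lambda/t)^p$. We use the summand $i=\hat\jmath$, or the first term if the sum is empty.

By Lemma 1, (12) and (10),
$$\|f_{\mathbf z}^{\hat\lambda}-f_\rho\|_a\le C\Big(\mu^a\big(D_{j_*}+\varepsilon(\mu)\big)+\sum_{\hat\jmath\le i<j_*}\lambda_i^a\beta_i\Big)\le C\mu^a\theta_{j_*}.\tag{13}$$

For $j\ge j_*$ we have $\mu^a\theta_{j_*}\le\lambda_j^a\theta_j$. For $j<j_*$ we have $\theta_{j_*}\le C\theta_{j_*-1}\le CD_j$, so $\mu^a\theta_{j_*}\le C\lambda_j^a\phi(\lambda_j)$. Given $\lambda\le\Lambda$, choose $j$ with $\lambda/2<\lambda_j\le\lambda$. This bounds the error by a multiple of the second entry of (8).

The bound by the first entry follows by taking $j=0$ if $j_*\ge1$, and from the middle expression in (13) if $j_*=0$. □

**Remark 1.** The rule (9) uses $m,n,p,s,Q,R,\delta$ and $\Lambda$. It does not use $\phi$, $\rho_X$, $a$ or $g_\lambda$. Since $J=O(\log m)$, it needs $O(n^2\log m)$ arithmetic operations and kernel evaluations.

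## 4. Lower bounds for general pilot methods

Fix $\tau\in(0,1)$. We call a marginal *rich at* $t\in(0,1]$ if $L$ has at least $130t^{-s}$ eigenvalues in $[\tau t,t]$, counted with multiplicity. For a given kernel, a family $\mathcal M$ of marginals is *rich* if for each $t\in[\lambda_-,1]$ it has a member that is rich at $t$. In the following two examples $\tau$ does not depend on $m$.

(a) Let $s<1$, and take any kernel and any single marginal with $c_1i^{-1/s}\le\sigma_i\le c_2i^{-1/s}$. Then (5) holds for some $Q$. Richness follows by taking the indices $k\le i<2k$ with $k=\lceil\max\{130,c_2^s\}t^{-s}\rceil$.

(b) Let $s\le1$, and take the linear kernel on the ball of radius $1/2$ in $\mathbb R^D$, where $D\ge131\sqrt m$. The marginals satisfying (4) form a rich family. Indeed, let $k=\lceil130t^{-s}\rceil$. Put mass $k^{-1/s}/2$ on each of the points $\pm\mathbf e_i/2$, $i\le k$, and the remaining mass at the origin. Then $L$ has $k$ nonzero eigenvalues, all equal to $k^{-1/s}/4$.

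For a given marginal and $|f|\le1$, let $\mathbb P_f$ be the law of the sample when $y\in\{-1,1\}$ and $\mathbb E[y|x]=f(x)$. The next lemma says that a pilot method either amplifies noise at the spectral level $t$ or misses a signal there. Its proof combines Ingster's second moment method [12] with a dimension argument for the linear part of (7).

**Lemma 5.** *Let $\rho_X$ be rich at $t$, and let $P$ be the spectral projection of $L$ for $[\tau t,t]$. Let $\|f_0\|\le1$, and let $0<h\le1$ satisfy $h\le\max\{\varepsilon(t),\nu(t)\}$. Every $n$-pilot method has at least one of the following properties:*

*(i) $\mathbb P_{f_0}\big(\|P(\hat f-f_0)\|\ge\varepsilon(t)/40\big)\ge1/20$;*

*(ii) there is $v\in\operatorname{Ran}P$ with $\|v\|=h$ and $\mathbb P_{f_0+v}\big(\|P(\hat f-f_0-v)\|\ge h/4\big)\ge1/20$.*

*Proof.* Let $d=\lceil128t^{-s}\rceil$. Choose a $d$-dimensional subspace of $\operatorname{Ran}P$ consisting of functions of mean zero. On it, $\int v^2d\rho_X=\langle Lv,v\rangle\le t\|v\|^2$. Take an orthonormal basis $u_1,\dots,u_d$ of this subspace that diagonalizes the form $\int uv\,(1-f_0^2)^{-1}d\rho_X$. Since $|f_0|\le1/2$, the diagonal entries $t_j$ are at most $2t$.

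For $\omega$ uniform on $\{-1,1\}^d$ put $v_\omega=hd^{-1/2}\sum_j\omega_ju_j$. Then $\|v_\omega\|=h$ and $|f_0+v_\omega|\le1$. Let $\bar{\mathbb P}$ be the joint law of $\omega$ and a sample from $\mathbb P_{f_0+v_\omega}$.

Write $\mathcal D=(x_1,\dots,x_m,y_1,\dots,y_n)$. Its likelihood ratio with respect to $\mathbb P_{f_0}$ is
$$Z_\omega=\prod_{i\le n}\Big(1+\frac{y_iv_\omega(x_i)}{1+y_if_0(x_i)}\Big),$$
and direct computation gives
$$\mathbb E_{f_0}Z_\omega Z_{\omega'}=\Big(1+\frac{h^2}d\sum_jt_j\omega_j\omega_j'\Big)^n.\tag{14}$$

*Step 1: the data do not confine the signal to a small subspace.* We claim that if $nth^2\le d/128$, and $F=F(\mathcal D)\subset\mathcal H_K$ is a subspace of dimension at most $d/8$, then
$$\bar{\mathbb P}\big(\operatorname{dist}(v_\omega,F)\le h/\sqrt2\big)<1/20.\tag{15}$$

The event in question is $\omega^T\Gamma\omega\ge d/2$, where $\Gamma$ is the Gram matrix of the projections of the $u_j$ onto $F$. We have $0\le\Gamma\le I$ and $\operatorname{rank}\Gamma\le d/8$. For fixed $\Gamma$ and a standard Gaussian vector $g$,
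$$\mathbb E_\omega e^{\omega^T\Gamma\omega/4}=\mathbb E_g\mathbb E_\omega e^{g^T\Gamma^{1/2}\omega/\sqrt2}\le\mathbb E_ge^{g^T\Gamma g/4}=\det(I-\Gamma/2)^{-1/2}\le e^{d/16}.$$
So the event has probability at most $e^{-d/16}$ when $\mathcal D$ is drawn from $\mathbb P_{f_0}$ independently of $\omega$. By (14), $\mathbb E_{f_0}Z_\omega^2\le e^{2nth^2}$. The Cauchy–Schwarz inequality now bounds the left side of (15) by $e^{nth^2-d/32}\le e^{-3}<1/20$.

If $h\le\varepsilon(t)$, then $mth^2\le t^{-s}\le d/128$. We apply (15) with $m$ in place of $n$ and with $F$ spanned by $P(\hat f-f_0)$, and obtain (ii). Hence we may assume $\varepsilon(t)<h\le\nu(t)$. In this case
$$nth^2\le t^{-s/2}\le\sqrt{d/128}\le d/128.$$

*Step 2: a large linear part amplifies noise.* By (7),
$$P(\hat f-f_0)=w+W\mathbf r,\qquad\mathbf r=(y_i-f_0(x_i))_{i>n},$$
where $w\in\mathcal H_K$ and the operator $W:\mathbb R^{m-n}\to\mathcal H_K$ depend only on $\mathcal D$. Let $\Omega$ be the event $\|W\|_{HS}\le\varepsilon(t)/10$.

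Work under $\mathbb P_{f_0}$, conditionally on $\mathcal D$, and let $\mathbf r'$ be an independent copy of $\mathbf r$. The coordinates of $\mathbf r-\mathbf r'$ are independent and symmetric, with variance at least $3/2$ and kurtosis at most $8/3$. Thus $S=\|W(\mathbf r-\mathbf r')\|^2$ satisfies $\mathbb ES\ge\frac32\|W\|_{HS}^2$ and $\mathbb ES^2\le3(\mathbb ES)^2$.

By the Paley–Zygmund inequality, $S\ge\|W\|_{HS}^2/4$ with probability at least $(5/6)^2/3>1/5$. By the triangle inequality, $\|w+W\mathbf r\|\ge\|W\|_{HS}/4$ with conditional probability at least $1/10$. So (i) holds if $\mathbb P_{f_0}(\Omega)\le1/2$.

*Step 3: a small linear part misses the signal.* Suppose that $\mathbb P_{f_0}(\Omega)>1/2$. By (14) and $\cosh x\le e^{x^2/2}$,
$$\mathbb E_{f_0}(\mathbb E_\omega Z_\omega)^2\le e^{2n^2t^2h^4/d}\le e^{1/64}.$$
The laws of $\mathcal D$ under $\mathbb P_{f_0}$ and $\bar{\mathbb P}$ are therefore within total variation distance $\frac12(e^{1/64}-1)^{1/2}<1/10$. Hence $\bar{\mathbb P}(\Omega)\ge2/5$.

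On $\Omega$, split the singular value decomposition as $W=W_1+W_2$, where $W_1$ collects the singular values exceeding $4\varepsilon(t)/(10\sqrt d)$. Then $\operatorname{rank}W_1\le d/16$. The span $F$ of $w$ and $\operatorname{Ran}W_1$ has dimension at most $d/8$. Off $\Omega$ put $F=\{0\}$.

Given $\omega$ and $\mathcal D$, the coordinates of $\mathbf r$ are independent, with means $v_\omega(x_i)$ and variances at most one. Consequently
$$\bar{\mathbb E}\big[1_\Omega\|W_2\mathbf r\|^2\big]\le\frac{16\varepsilon(t)^2}{100d}\,mth^2+\frac{\varepsilon(t)^2}{100}\le\frac{9h^2}{800},$$
and so $\bar{\mathbb P}(\Omega\cap\{\|W_2\mathbf r\|>h/4\})\le0.18$. Together with (15), this shows that with probability at least $0.4-0.05-0.18>1/20$,
$$\|w+W\mathbf r-v_\omega\|\ge\operatorname{dist}(v_\omega,F)-\|W_2\mathbf r\|\ge h/\sqrt2-h/4\ge h/4.$$
Some $v_\omega$ therefore satisfies (ii). □

We can now show that the bounds of Theorem 4 exhaust all possibilities.

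**Theorem 6.** *Let $\mathcal M$ be rich and $1\le n\le m$. For every $n$-pilot method $\hat f$ there is $\Lambda\in(0,1]$ with the following property. For every $\phi\in\Phi_p$ there is $\rho$ with $\rho_X\in\mathcal M$ and $f_\rho\in W_{\phi,R}$ such that*
$$\mathbb P\big(\|\hat f-f_\rho\|_a\ge cE_\Lambda(\phi)\big)\ge1/20.$$

*Proof.* Call $t\in[\lambda_-,1]$ *noisy* if, for some marginal in $\mathcal M$,
$$\mathbb P_0\big(\|\hat f\|_a\ge(\tau t)^a\varepsilon(t)/40\big)\ge1/20.$$
If no level is noisy, put $\Lambda=1$. Otherwise choose a noisy $t_1$ smaller than twice the infimum of the noisy levels, and put $\Lambda=t_1/2$. In both cases no level in $[\lambda_-,\Lambda]$ is noisy.

In the second case the target $f_\rho=0$, which belongs to every $W_{\phi,R}$, produces an error of at least $c\Lambda^a\varepsilon(\Lambda)$ with probability at least $1/20$. If $\Lambda<\lambda_-$, this finishes the proof, since then $E_\Lambda(\phi)\le2\Lambda^a\varepsilon(\Lambda)$.

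Let $\Lambda\ge\lambda_-$ and $\phi\in\Phi_p$. If $\phi(\Lambda)\le\max\{\varepsilon(\Lambda),\nu(\Lambda)\}$, put $t=\Lambda$. Otherwise, since $\varepsilon(\lambda_-)=1$, there is $t\in[\lambda_-,\Lambda)$ with $\phi(t)=\max\{\varepsilon(t),\nu(t)\}$. Either way,
$$E_\Lambda(\phi)\le\Lambda^a\varepsilon(\Lambda)+3t^a\phi(t).\tag{16}$$

Apply Lemma 5 to a marginal in $\mathcal M$ that is rich at $t$, with $f_0=0$ and $h=\min\{1,R\tau^p\}\phi(t)$. Since $\|f\|_a\ge(\tau t)^a\|Pf\|$ and $t$ is not noisy, (ii) holds. The resulting $v$ lies in $W_{\phi,R}$ by (3). It produces an error of at least $ct^a\phi(t)$ with probability at least $1/20$.

If a noisy level exists, we use whichever of the targets $0$ and $v$ corresponds to the larger term in (16). If none exists, then $\Lambda=1$ and the choice of $t$ gives $\varepsilon(1)\le t^a\phi(t)$, so $v$ suffices. □

**Remark 2.** Let $\delta<1/20$ and $m\ge c_0^{-2}$, and consider error bounds valid for all normalized kernels and all marginals satisfying (4). By Theorems 4 and 6 and example (b), a collection of such bounds, one for each $\phi\in\Phi_p$, is attainable up to constants by a single $n$-pilot method if and only if it dominates a constant multiple of some $E_\Lambda$. In particular, choosing the whole filter from the pilot, with all $m$ inputs in view, gives no better rates than choosing $\lambda$ by (9).

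Finally, we optimize the default. Put $\bar p=p+a$, $q=(1+s)/2-a$ and
$$n_*=m\lambda_+^{s/2},\qquad\alpha_1=2+\frac{2q}{\bar p}+\frac s{2q},\qquad\alpha_2=2+\frac q{\bar p}+\frac aq,$$
$$\Pi=\max\Big\{1,\ \min\big\{(n_*/n)^{1/\alpha_1},\ \lambda_+^{-p/\alpha_2}\big\}\Big\},\qquad\Lambda_0=\lambda_+\Pi^{-1/q}.$$
The number $\Pi$ is the exact order of the loss, even under the weaker condition (5).

**Corollary 7.** *Assume (2), and let $m\ge c_0^{-2}$ and $1\le n\le m$.*

*(i) Under (5), the rule (9) with $\Lambda=\Lambda_0$ gives $\|f_{\mathbf z}^{\hat\lambda}-f_\rho\|_a\le C\,\Pi\,e(\phi)$ with confidence $1-\delta$, whenever $\phi\in\Phi_p$ and $f_\rho\in W_{\phi,R}$.*

*(ii) If $\mathcal M$ is rich, then for every $n$-pilot method there are $\phi\in\Phi_p$ and $\rho$, with $\rho_X\in\mathcal M$ and $f_\rho\in W_{\phi,R}$, such that $\|\hat f-f_\rho\|_a\ge c\,\Pi\,e(\phi)$ with probability at least $1/20$.*

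*Proof.* Write $\bar\phi,\bar\varepsilon,\bar\nu$ for the functions $\phi,\varepsilon,\nu$ multiplied by $\lambda^a$. Put $e_+=\lambda_+^{\bar p}$ and $H=\Pi^{2+q/\bar p}e_+$. Then $e(\phi)\ge e_+$, $\bar\varepsilon(\Lambda_0)=\Pi e_+$, and
$$\frac{H^2}{\bar\nu(\Lambda_0)^2}=\Pi^{\alpha_1}\frac n{n_*},\qquad\frac H{\Lambda_0^a}=\Pi^{\alpha_2}\lambda_+^p.$$
Hence $H\ge\min\{\bar\nu(\Lambda_0),\Lambda_0^a\}$, with equality if $\Pi>1$.

(i) Let $\lambda=\lambda_\phi\Pi^{1/\bar p}$. If $\lambda\ge\Lambda_0$, then $\bar\phi(\Lambda_0)\le\Pi e(\phi)$ by (3), so the first entry of (8) is at most $2\Pi e(\phi)$.

If $\lambda<\Lambda_0$, we use the identity $\Pi e(\phi)=H(\Lambda_0/\lambda)^q$. When $H\ge\Lambda_0^a$, it again gives $\bar\phi(\Lambda_0)\le\Pi e(\phi)$. Otherwise $H\ge\bar\nu(\Lambda_0)$, and
$$\bar\phi(\lambda)\le\Pi e(\phi),\qquad\bar\varepsilon(\lambda)\le e(\phi),\qquad\bar\nu(\lambda)\le(\lambda/\Lambda_0)^{s/4}\,\Pi e(\phi).$$
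The power of $\lambda/\Lambda_0$ absorbs the logarithm in Theorem 4, which proves (i).

(ii) By Theorem 6 it suffices to find, for each $\Lambda$, a function $\phi$ with $E_\Lambda(\phi)\ge\Pi e(\phi)$. Any $\phi$ works if $\Pi=1$, and $\phi(t)=t^p$ works if $\Lambda\le\Lambda_0$. In the remaining case take
$$\phi(t)=\max\big\{t^p,\ H\Lambda_0^{-a}\min\{1,(t/\Lambda_0)^p\}\big\}.$$
This function lies in $\Phi_p$ because $H\le\Lambda_0^a$. We have $\bar\phi\ge H$ on $[\Lambda_0,1]$ and $\bar\nu\ge H$ on $(0,\Lambda_0]$, so $E_\Lambda(\phi)\ge H$. At $\lambda=\Lambda_0\Pi^{-1/\bar p}$ both $\bar\phi$ and $\bar\varepsilon$ equal $H/\Pi$. Thus $e(\phi)=H/\Pi$. □

## 5. Illustrations

### 5.1. Lavrentiev regularization and its iterate

Let $s=1$, so that nothing is assumed about the spectrum. For $a=0$ and $\phi(t)=t^r$ with $r\le p$, formula (8) reads
$$E_\Lambda(\phi)\asymp m^{-\frac r{2r+2}}+\frac1{\Lambda\sqrt m}+\min\Big\{\Lambda^r,\ n^{-\frac{2r}{4r+3}}\Big\}.$$
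The first term is the rate of [3], and the other two are the cost of tuning on a pilot.

Table 1 evaluates Corollary 7 for the two algorithms tested in [3], whose qualifications are 1 and 2. In each row $\Pi$ is constant for $n\le n_0$ and equals one for $n\ge n_*$.

| Algorithm and error | $(p,a)$ | $n_0$ | $n_*$ | $\Pi$ for $n\le n_0$ | $\Pi$ for $n_0\le n\le n_*$ |
|---|---|---|---|---|---|
| Lavrentiev, RKHS norm | $(1,0)$ | $m^{1/2}$ | $m^{7/8}$ | $m^{1/12}$ | $(n_*/n)^{2/9}$ |
| Twice iterated Lavrentiev, RKHS norm | $(2,0)$ | $m^{9/20}$ | $m^{11/12}$ | $m^{2/15}$ | $(n_*/n)^{2/7}$ |
| Lavrentiev, square root of excess risk | $(\frac12,\frac12)$ | $m^{9/14}$ | $m^{5/6}$ | $m^{1/21}$ | $(n_*/n)^{1/4}$ |

Table 1: The smallest worst-case loss over $\Phi_p$ with a pilot of size $n$.

For $n\le n_0$ we have $H=\Lambda_0^a$, and the proof of Corollary 7(i) uses only the first entry of (8). By Lemma 1, the data-independent choice $\lambda=\Lambda_0$ then attains the same loss for large $m$. A pilot of this size therefore does not improve the order of the worst-case loss.

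### 5.2. Extrapolation for a fixed distribution

The distributions in Theorem 6 depend on $m$, whereas the extrapolation in [3] is motivated by the fact that the target does not. The following construction, in the spirit of individual lower bounds [13], shows that keeping the target fixed does not remove the obstruction.

**Theorem 8.** *Let $p>0$ and $0\le\vartheta<(4p+3)/(4p+4)$. There are $r\in(0,p)$, $\gamma<r/(2r+2)$ and a Mercer kernel on $[0,1]$ with the following property. For every sequence $\hat f_m$ of $n_m$-pilot methods with $n_m\le m^\vartheta$, there is a single $\rho$ with uniform marginal such that either*

*(A) $f_\rho\in\operatorname{Ran}L^p$, and $m^{p/(2p+2)}\|\hat f_m-f_\rho\|$ is not bounded in probability; or*

*(B) $f_\rho\in\operatorname{Ran}L^r$, and $\mathbb P(\|\hat f_m-f_\rho\|\ge m^{-\gamma})\ge1/40$ for infinitely many $m$.*

*Proof.* Choose $r\in(0,p)$ with $\vartheta<(4r+3)/(4r+4)$. For $s<1$ close enough to one there are $\alpha$ and $\gamma$ with
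$$\max\Big\{\frac1{(p+1)(1+s)},\ \frac\vartheta{2r+1+s/2}\Big\}<\alpha<\frac\gamma r<\frac1{2r+2}.$$
Take the normalized kernel $K(x,x')=c\sum_{j\ge1}j^{-1/s}\cos2\pi j(x-x')$. By example (a), the uniform marginal is rich at every level. For $t_m=m^{-\alpha}$ we have
$$m^{p/(2p+2)}\varepsilon(t_m)\to\infty,\qquad t_m^r\le\nu(t_m),\qquad m^{-\gamma}=o(t_m^r).$$

Suppose that no $\rho$ satisfies (A). Starting from $f_0=0$ and $m_0=1$, we construct $f_k=f_{k-1}+v_k$ and $m_k>m_{k-1}$. Each $f_k$ will be a finite combination of eigenfunctions of $L$ with $\|f_k\|\le1$.

Since $f_{k-1}\in\operatorname{Ran}L^p$, alternative (i) of Lemma 5 at the level $t_m$, with base function $f_{k-1}$, fails for all large $m$. Choose such an $m=m_k$, so large that
$$h:=8m_k^{-\gamma}\le2^{-k}\min\big\{(\tau t_{m_k})^r,\ 1/(10m_{k-1})\big\}.$$
Alternative (ii) gives $v_k$ with $\|v_k\|=h$, $\|L^{-r}v_k\|\le2^{-k}$ and
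$$\mathbb P_{f_k}\big(\|\hat f_{m_k}-f_k\|\ge2m_k^{-\gamma}\big)\ge1/20.$$

The sum $f=\sum_kv_k$ lies in $\operatorname{Ran}L^r$ and has norm at most one. Moreover, $\|f-f_k\|\le1/(10m_k)\le m_k^{-\gamma}$. For samples of size $m_k$, the total variation distance between $\mathbb P_f$ and $\mathbb P_{f_k}$ is at most $m_k\|f-f_k\|/4\le1/40$. Hence (B) holds with $f_\rho=f$. □

For $p=1$ this means that no rule based on $m^\vartheta$ pilot ranks with $\vartheta<7/8$ recovers the rates $m^{-r/(2r+2)}$ for all $r\le1$ and all fixed distributions, even with constants depending on the distribution. By Corollary 7, Lavrentiev regularization with the rule (9) recovers all of them from $\lceil m^{7/8}\rceil$ pilot examples.
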